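# MINIMAX ESTIMATION OF A SQUARE NORMAL MEAN MATRIX WHEN ITS SPECTRUM IS RESTRICTED

Claude

*Autonomous unpublished manuscript*

Let a real $n\times n$ matrix, general or symmetric, be observed in Gaussian white noise of known level, with quadratic loss scaled so that the observation has risk about 1. We determine the minimax risk over every orthogonally invariant parameter set to within $O(n^{-1/3})$. One explicit estimate is minimax over all these sets to within $O(n^{-1/2})$. The risk is the supremum of an explicit concave functional of the spectral distribution. If the operator norm is at most $m$, the limiting minimax risk is $1-\pi^2/(3m^2)+O(m^{-3})$. The limiting least favorable spectral distribution is unique, has finitely many but at least $m^2/4$ atoms, and after rescaling tends to the uniform distribution as $m\to\infty$. If the rank is at most $k$, the minimax risk is $1-(1-k/n)^2+O(n^{-1/3})$.

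*AMS subject classifications:* 62C20, 62H12, 60B20, 46L54.
*Key words and phrases.* Minimax, matrix denoising, free Fisher information, least favorable prior.

**1. Introduction.** Bickel (1981) used Brown's identity to reduce minimax estimation of a restricted normal mean to the minimization of Fisher information. For the interval $[-m,m]$ he obtained the risk $1-\pi^2/m^2+o(m^{-2})$ and a least favorable density of approximately $\cos^2$ shape. He also treated balls and cubes, and raised the question of other growing regions. Sharp answers have since been found for regions described coordinate by coordinate, notably by Pinsker (1980) and Donoho and Johnstone (1994).

When the mean is a matrix, the natural restrictions concern its spectrum: a bound on the operator norm, the nuclear norm or the rank. These do not separate into coordinates. For rank proportional to dimension, Donoho and Gavish (2014) found the minimax risk among soft thresholding rules, together with a lower bound for all estimates. For square matrices the two differ by a factor of up to 3.

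In Section 2 we treat all spectral restrictions at once, for square and for symmetric matrices in Gaussian noise. On the scale on which the observation has risk 1, the minimax risk is within $Cn^{-1/3}$ of the supremum of

$$1-\frac8\pi\int_0^\infty\!\!\int_{-\infty}^\infty v^2\left(\int\frac{\mu(dt)}{(u-t)^2+v^2}-1\right)_+du\,dv \tag{1.1}$$

over the spectral distributions $\mu$ that the restriction allows. This gives the sharp constant whenever the risk is of larger order than $n^{-1/3}$. In particular, the lower bound of Donoho and Gavish is asymptotically exact for square matrices of proportional rank.

The closest earlier work concerns sequences of matrices, or invariant priors, with a limiting spectral distribution. The estimate we use is a form of that of Bun, Allez, Bouchaud and Potters (2016). Its Bayes optimality and the limiting Bayes risk, which is expressed through the free Fisher information of a free convolution, are studied by Maillard et al. (2022), Troiani et al. (2022) and Pourkamali, Barbier and Macris (2023). Two things are new here. The first is a pair of finite sample bounds that need no assumption on the mean. The second is the closed form (1.1), which shows that the risk is *concave* in $\mu$ and makes the minimax problem tractable.

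In Section 3 we use (1.1) to study the matrix version of Bickel's problem, in which the operator norm is bounded. The least favorable spectrum turns out to be finitely supported. For a large bound its shape is uniform, in contrast to the scalar case.

**2. Arbitrary invariant restrictions.** We observe $X=\theta+Z$ in one of two models.

(S) $\theta$ and $Z$ are real symmetric $n\times n$ matrices. The $Z_{ij}$, $i\le j$, are independent, $N(0,1/n)$ off the diagonal and $N(0,2/n)$ on it. The orthogonal group acts by $\theta\mapsto U\theta U^T$.

(Q) $\theta$ is any real $n\times n$ matrix and the $Z_{ij}$ are independent $N(0,1/n)$. Pairs of orthogonal matrices act by $\theta\mapsto U_1\theta U_2^T$.

Write $\langle A,B\rangle=n^{-1}\operatorname{tr}A^TB$ and $|A|^2=\langle A,A\rangle$, and let $\|A\|$ be the operator norm. Thus $E|Z|^2$ is $1+1/n$ in (S) and 1 in (Q). Define

$$R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2,\qquad \rho(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta),$$

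where the infimum is over all estimates. Let $r(\theta)$ be the Bayes risk of the uniform prior on the orbit of $\theta$. It is also the smallest risk at $\theta$ of any equivariant estimate. The letter $C$ denotes universal constants.

In (Q) we identify a matrix $A$, when convenient, with the symmetric matrix $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, whose eigenvalues are plus and minus the singular values of $A$. Put $d=n$ in (S) and $d=2n$ in (Q), and let $\tau=d^{-1}\operatorname{tr}$. Then $|A|^2=\tau A^2$ in both models. The *spectral distribution* $\mu_A$ is the empirical distribution of the $d$ eigenvalues.

For $\eta>0$ let $h(s)=s/(s^2+\eta^2)$ and

$$g_X(x)=2\int h(x-y)\,\mu_X(dy),\qquad \psi(X)=g_X(X),\qquad \delta^\eta(X)=X-\psi(X).$$

In (Q), for example, $\delta^\eta$ keeps the singular vectors of $X$ and replaces the singular value $s_i$ by

$$s_i-n^{-1}\sum_j\{h(s_i-s_j)+h(s_i+s_j)\}.$$

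Let $\delta_n$ be $\delta^\eta$ with $\eta=n^{-1/2}$.

THEOREM 2.1. *In both models, for every $n$ and every $\theta$,*

$$r(\theta)\le R(\theta,\delta_n)\le r(\theta)+Cn^{-1/2}. \tag{2.1}$$

For a compactly supported probability distribution $\mu$ on the line and $w=u+iv$, put

$$P_\mu(w)=\int\frac{\mu(dt)}{|w-t|^2},\qquad \Psi(\mu)=\frac8\pi\iint_{v>0}v^2\,(P_\mu(w)-1)_+\,du\,dv .$$

The functional $\Psi$ is convex, and is invariant under translation and reflection.

THEOREM 2.2. *In both models, for every $n$ and every $\theta$,*

$$|r(\theta)-1+\Psi(\mu_\theta)|\le Cn^{-1/3}. \tag{2.2}$$

COROLLARY 2.1. *For every nonempty invariant set $\Theta$, bounded or not,*

$$\sup_{\Theta}R(\theta,\delta_n)\le\rho(\Theta)+Cn^{-1/2},\qquad \Big|\rho(\Theta)-1+\inf_{\Theta}\Psi(\mu_\theta)\Big|\le Cn^{-1/3}. \tag{2.3}$$

*Suppose $\Theta$ is defined by $\|\theta\|\le m$, or by $\int|t|^q\mu_\theta(dt)\le m^q$ with $q>0$. Then the infimum may be taken over all compactly supported $\mu$ that satisfy the same restriction.*

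COROLLARY 2.2. *If $\Theta$ is the set of matrices of rank at most $k$, where $0\le k\le n$, then*

$$\Big|\rho(\Theta)-\frac{k(2n-k)}{n^2}\Big|\le Cn^{-1/3}. \tag{2.4}$$

*In* (S) *the same holds for the nonnegative definite matrices of rank at most $k$.*

PRELIMINARIES. In orthonormal coordinates for $\langle\cdot,\cdot\rangle$, the noise is $N(0,\gamma I)$, with $\gamma=2/n^2$ in (S) and $\gamma=1/n^2$ in (Q). For a smooth Lipschitz map $\varphi$, the identity of Stein (1981) reads

$$E\langle Z,\varphi(X)\rangle=E\,\mathcal D\varphi(X),\qquad \mathcal D\varphi=\gamma\operatorname{div}\varphi . \tag{2.5}$$

It applies to $\psi$, which is a normalized partial trace of $2\operatorname{Re}(X\otimes I-I\otimes X+i\eta)^{-1}$.

We recall the divergence of an equivariant map $\varphi$; see, for example, Candès, Sing-Long and Trzasko (2013). The divergence is invariant, so we may take $X=\operatorname{diag}(x_1,\dots,x_n)$. Equivariance under sign changes gives $\varphi(X)=\operatorname{diag}(\varphi_1,\dots,\varphi_n)$. In (Q) set $x_{n+i}=-x_i$ and $\varphi_{n+i}=-\varphi_i$. Assume that $x_1,\dots,x_d$ are distinct, as is almost surely the case.

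Let $E_{ij}$ denote the matrix units. Differentiating the equivariance relation shows that $E_{ij}+E_{ji}$ is an eigenvector of the Jacobian of $\varphi$, with eigenvalue $(\varphi_i-\varphi_j)/(x_i-x_j)$. In (Q), so is $E_{ij}-E_{ji}$, with eigenvalue $(\varphi_i+\varphi_j)/(x_i+x_j)$. Hence in both models

$$\mathcal D\varphi=\gamma\sum_{i=1}^n\frac{\partial\varphi_i}{\partial x_i}+\frac1{d^2}\sum_{i,j}{}'\ \frac{\varphi_i-\varphi_j}{x_i-x_j}, \tag{2.6}$$

where $\sum'$ runs over $1\le i,j\le d$ with $i\not\equiv j\pmod n$. If the Jacobian is nonnegative definite, every term in (2.6) is nonnegative.

For a probability distribution $\nu$ and $\operatorname{Im}z>0$ write

$$G_\nu(z)=\int\frac{\nu(dt)}{z-t}=a_\nu(z)-ib_\nu(z).$$

Then $\pi^{-1}b_\nu(\cdot+i\epsilon)$ is the density of the convolution of $\nu$ with the Cauchy law of scale $\epsilon$. Note also that $b_\mu(w)=vP_\mu(w)\le1/v$. The free Fisher information (Voiculescu, 1993) of a law $\nu$ with density $f$, and its smoothed version, are

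$$\Phi(\nu)=\frac{4\pi^2}3\int f^3,\qquad \Phi_\epsilon(\nu)=\frac4{3\pi}\int b_\nu(x+i\epsilon)^3\,dx .$$

Let $\mu$ have compact support, and let $\mu\boxplus\sigma$ be its free convolution with the semicircle law on $[-2,2]$. Put $H(w)=w+G_\mu(w)$, so that $\operatorname{Im}H=v(1-P_\mu)$. We use the following standard facts; see Pastur (1972) and Biane (1997).

(i) $H$ maps $\{v>0,\ P_\mu<1\}$ conformally onto the upper half plane, and $G_{\mu\boxplus\sigma}(H(w))=G_\mu(w)$ there.

(ii) $|G_{\mu\boxplus\sigma}|\le1$, so $\mu\boxplus\sigma$ has a density bounded by $1/\pi$.

(iii) If $\mu$ is carried by $[-m,m]$, then $\mu\boxplus\sigma$ is carried by $[-m-2,m+2]$.

LEMMA 2.1. *Let $D=\Phi_{\eta/2}(\mu_X)$. If the eigenvalues of $X$ are distinct, then*

$$|\psi|^2\le D,\qquad \langle X,\psi\rangle\ge1-\eta\sqrt D,\qquad |\mathcal D\psi-D|\le\frac{6\sqrt D}{n\eta}. \tag{2.7}$$

PROOF. Write $\nu=\mu_X$, $g=g_X$ and $\epsilon=\eta/2$. Let $a,b$ be the values of $a_\nu,b_\nu$ at $x+i\epsilon$. Cauchy's theorem gives $\int G_\nu(x+i\epsilon)^3dx=0$, and taking imaginary parts gives $3\int a^2b=\int b^3$.

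If $F$ is bounded and harmonic on $\operatorname{Im}z\ge\epsilon$, Poisson's formula yields

$$\int F(t+i\eta)\,\nu(dt)=\frac1\pi\int F(x+i\epsilon)\,b\,dx . \tag{2.8}$$

By Jensen's inequality, (2.8) holds with $\le$ when $F$ is the square of a real bounded harmonic function. Since $g(t)=2a_\nu(t+i\eta)$,

$$|\psi|^2=\int g^2d\nu\le\frac4\pi\int a^2b=D .$$

Next let $p(s)=\eta/(s^2+\eta^2)$ and $B=\iint p(x-y)\,\nu(dx)\nu(dy)$. By (2.8) and the Schwarz inequality, $B=\pi^{-1}\int b^2\le\sqrt D$. The second claim follows from

$$\langle X,\psi\rangle=\iint(x-y)h(x-y)\,\nu(dx)\nu(dy)=1-\eta B .$$

For the third claim, read difference quotients as derivatives on the diagonal. We have

$$\frac{g(x)-g(y)}{x-y}=-2\operatorname{Re}\int\frac{\nu(dt)}{(x-t+i\eta)(y-t+i\eta)} .$$

Integrating in $x$ and $y$ and using (2.8),

$$\iint\frac{g(x)-g(y)}{x-y}\,d\nu\,d\nu=-2\int\operatorname{Re}\{G_\nu(t+i\eta)^2\}\,\nu(dt)=\frac2\pi\int(b^2-a^2)b=D . \tag{2.9}$$

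It remains to compare (2.9) with (2.6). Since $|h'|\le p/\eta$ and $p\le p(0)$, both $|g'(x_i)|$ and $|\partial\psi_i/\partial x_i|$ are at most $2\eta^{-1}\int p(x_i-y)\nu(dy)$. So the first term of (2.6) is at most $4B/(n\eta)$ in absolute value, and the pairs $i=j$ contribute at most $2B/(d\eta)$ in absolute value to (2.9). In (Q) the pairs with $x_j=-x_i$ contribute in addition

$$\frac1d\int\frac{g(x)}x\,\nu(dx)=\frac1d\iint\frac{2(x^2-y^2+\eta^2)\,\nu(dx)\nu(dy)}{\{(x-y)^2+\eta^2\}\{(x+y)^2+\eta^2\}} .$$

The part involving $x^2-y^2$ vanishes by symmetry, and the rest lies in $[0,2B/(d\eta)]$. In either model the total is at most $6B/(n\eta)$. □

The next lemma plays the part of Brown's identity. Its lower bound uses nothing about the Bayes rule except that its Jacobian is a multiple of a covariance matrix.

LEMMA 2.2. *If $1/n\le\eta\le1$, then both $r(\theta)$ and $R(\theta,\delta^\eta)$ lie within $C\{\eta+(n\eta)^{-1}\}$ of $1-E_\theta\Phi_{\eta/2}(\mu_X)$.*

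PROOF. Let $\bar D=E_\theta D$, which is finite because $D\le C\eta^{-2}$. By (2.5) and (2.7),

$$\bar D-6\sqrt{\bar D}\le E\langle Z,\psi\rangle\le\sqrt{2\bar D},$$

so $\bar D\le C$. Therefore

$$R(\theta,\delta^\eta)=E|Z|^2-2E\mathcal D\psi+E|\psi|^2\le1-\bar D+\frac C{n\eta}. \tag{2.10}$$

Since $\delta^\eta$ is equivariant, $r(\theta)\le R(\theta,\delta^\eta)$.

For the lower bound give $\theta$ the uniform distribution on its orbit. This does not change the law of $\mu_X$. The Bayes rule $\beta(X)=E(\theta\mid X)$ is smooth and equivariant, with Jacobian $\gamma^{-1}\operatorname{Cov}(\theta\mid X)$. Hence $r(\theta)=E\mathcal D\beta$, and all terms of (2.6) are nonnegative for $\varphi=\beta$. Drop the first sum, and multiply the $(i,j)$ term of the second by $(x_i-x_j)h(x_i-x_j)\in[0,1]$. This gives

$$r(\theta)\ge E\,\frac1{d^2}\sum{}'(\beta_i-\beta_j)h(x_i-x_j)=E\langle\beta,\psi\rangle-e_0 .$$

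Here $e_0=0$ in (S). In (Q), because $xh(2x)\le\frac12$ and $|h|\le1/(2\eta)$,

$$e_0=n^{-1}E\langle\beta,h(2X)\rangle=n^{-1}E\langle X-Z,h(2X)\rangle\le\frac1{n\eta}.$$

Finally, by (2.5) and (2.7),

$$E\langle\beta,\psi\rangle=E\langle\theta,\psi\rangle=E\langle X,\psi\rangle-E\mathcal D\psi\ge1-\bar D-C\eta-\frac C{n\eta}.\qquad\square$$

PROOF OF THEOREM 2.1. Take $\eta=n^{-1/2}$ in Lemma 2.2. □

We now derive the closed form.

LEMMA 2.3. *For compactly supported $\mu$ and $\epsilon>0$,*

$$\Phi(\mu\boxplus\sigma)=\Psi(\mu),\qquad |\Phi_\epsilon(\mu\boxplus\sigma)-\Psi(\mu)|\le8\epsilon . \tag{2.11}$$

*If the distribution functions of two such laws $\mu,\mu'$ differ by at most $\kappa$, then $|\Psi(\mu)-\Psi(\mu')|\le16\sqrt\kappa$.*

PROOF. The function $P_\mu$ is strictly decreasing in $v$. So $\operatorname{Im}H=v(1-P_\mu)$ has positive $v$ derivative wherever it is positive. The set $\{\operatorname{Im}H=\epsilon\}$ is therefore a smooth graph $v=v_\epsilon(u)>\epsilon$, and $v_\epsilon(u)\to\epsilon$ as $|u|\to\infty$. By (i), $H$ maps this graph onto the line $\{x+i\epsilon\}$, and at corresponding points

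$$b_{\mu\boxplus\sigma}(x+i\epsilon)=-\operatorname{Im}\{H(w)-w\}=v-\epsilon .$$

Apply Green's formula on the region $\epsilon<v<v_\epsilon(u)$, $|u|<L$, to the harmonic function $U=\epsilon-\operatorname{Im}H$ and to $F=(v-\epsilon)^3$. On the bottom, $F$ and its gradient vanish. On the top, $U=0$ and $-\partial_{\rm normal}U\,ds=|H'|\,ds=dx$. The contributions of the sides tend to 0 as $L\to\infty$. Since $\Delta F=6(v-\epsilon)$, we obtain

$$\Phi_\epsilon(\mu\boxplus\sigma)=\frac8\pi\iint_{v>0}s_+\,\{b_\mu(w)-s\}_+\,du\,dv,\qquad s=v-\epsilon . \tag{2.12}$$

At $\epsilon=0$ the right side is $\Psi(\mu)$. The $\epsilon$ derivative of the integrand is at most $b_\mu\,1\{0<s<b_\mu\}$ in absolute value. Now $0<s<b_\mu\le1/v$ forces $s<1$, and $\int b_\mu\,du=\pi$ for each $v$. So the right side of (2.12) is Lipschitz in $\epsilon$ with constant 8. By (ii), the left side tends to $\Phi(\mu\boxplus\sigma)$ as $\epsilon\to0$. This proves (2.11).

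For the last claim write

$$\Psi(\mu)=\frac8\pi\int_0^1v\int(b_\mu-v)_+\,du\,dv .$$

The inner integral lies in $[0,\pi]$, and its integrand vanishes off a set of length at most $\pi/v$. Integration by parts gives $|b_\mu-b_{\mu'}|\le2\kappa/v$. The inner integrals for $\mu$ and $\mu'$ therefore differ by at most $\min(\pi,4\pi\kappa/v^2)\le2\pi\sqrt\kappa/v$. □

PROOF OF THEOREM 2.2. We have $0\le r\le2$, and $0\le\Psi\le4/3$ by (ii) and (2.11). So we may assume $\epsilon=n^{-1/3}\le1/6$. Put $\mu=\mu_\theta$ and $\nu=\mu\boxplus\sigma$. By Lemma 2.2 with $\eta=2\epsilon$ and Lemma 2.3, it suffices to show that

$$|E_\theta\Phi_\epsilon(\mu_X)-\Phi_\epsilon(\nu)|\le C\epsilon . \tag{2.13}$$

We use the usual resolvent argument (Pastur and Shcherbina, 2011), keeping all bounds free of $\theta$. Fix $z=x+i\epsilon$ and set

$$T=(z-X)^{-1},\quad G=\tau T,\quad b=-\operatorname{Im}G=\epsilon\,\tau(T^*T),\quad \bar G=EG,\quad\bar b=Eb .$$

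For a fixed matrix $M$, the derivative of $\tau(MT)$ in the direction $A$ is $\tau(TMTA)$. The Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}\tau(MT)\le\frac{2\|M\|^2\,\bar b}{n^2\epsilon^3}. \tag{2.14}$$

Gaussian integration by parts gives $E(ZT)=E(GT+n^{-1}T^\circ T)$. In (S), $T^\circ=T$. In (Q), $T^\circ$ is $T$ with its two diagonal blocks replaced by zero, and we have used that these blocks have equal traces.

Let $w=z-\bar G$ and $M=(w-\theta)^{-1}$, so that $\|M\|\le1/\bar b$. From $(z-\theta)T=I+ZT$ we get

$$\bar G=G_\mu(w)+e,\qquad e=E\{(G-\bar G)\tau(MT)\}+n^{-1}E\tau(MT^\circ T).$$

By (2.14) and the Schwarz inequality,

$$|e|\le\frac2{n^2\epsilon^3}+\frac1{n\epsilon}\le3\epsilon^2\le\frac\epsilon2 .$$

Thus $H(w)=z-e$ lies in the upper half plane, and (i) gives $\bar G=G_\nu(z-e)+e$. By (ii) and Cauchy's estimate for $G_\nu'$, we have $\bar b\le2$ and $|\bar b-b_\nu(z)|\le C\epsilon$. Both $\bar b$ and $b_\nu$ have integral $\pi$ in $x$, so $\int|\bar b^3-b_\nu^3|\,dx\le C\epsilon$.

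Also, by $b\le1/\epsilon$ and (2.14) with $M=I$,

$$0\le Eb^3-\bar b^3=E\{(b-\bar b)^2(b+2\bar b)\}\le6\epsilon^2\,\bar b .$$

Integrating in $x$ proves (2.13). □

PROOF OF COROLLARY 2.1. Since $\Theta$ is a union of orbits,

$$\sup_\Theta r(\theta)\le\rho(\Theta)\le\sup_\Theta R(\theta,\delta_n),$$

and (2.3) follows from the two theorems.

Now let $\mu$ satisfy one of the stated restrictions. Symmetrizing $\mu$ preserves the restriction and, by convexity, does not increase $\Psi$. Then move mass toward 0 by rounding the tail probabilities on each side of 0 down to multiples of $1/d$. The result is $\mu_\theta$ for some $\theta\in\Theta$. By Lemma 2.3, this changes $\Psi$ by at most $16n^{-1/2}$. □

PROOF OF COROLLARY 2.2. In polar coordinates,

$$\frac8\pi\iint_{v>0}v^2(\alpha|w|^{-2}-1)_+\,du\,dv=\alpha^2 . \tag{2.15}$$

If $\theta$ has rank at most $k$, then $P_{\mu_\theta}(w)\ge\alpha|w|^{-2}$ with $\alpha=1-k/n$. So $\Psi(\mu_\theta)\ge\alpha^2$.

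Conversely, let $\theta=\operatorname{diag}(L,2L,\dots,kL,0,\dots,0)$, and let $\mu_\theta$ have masses $\alpha_j$ at the points $t_j$. The set $\{P_{\mu_\theta}>1\}$ lies in the unit discs about the $t_j$. On the $j$th disc, $P_{\mu_\theta}=\alpha_j|w-t_j|^{-2}+O(L^{-2})$. Hence $\Psi(\mu_\theta)\to\sum\alpha_j^2\le\alpha^2+1/n$ as $L\to\infty$. Now apply (2.3). □

**3. The bounded operator norm case.** For $m>0$ let $\rho_n(m)$ be the minimax risk subject to $\|\theta\|\le m$, in either model. Define

$$\rho_\infty(m)=1-\inf\{\Psi(\mu):\mu\text{ carried by }[-m,m]\}.$$

By Corollary 2.1, $|\rho_n(m)-\rho_\infty(m)|\le Cn^{-1/3}$ for all $m$ and $n$.

THEOREM 3.1. *For each $m>0$ the infimum is attained at a unique distribution $\mu_m$, and the following hold.*

(a) *$\mu_m$ is symmetric, and its support is a finite set containing $\pm m$.*

(b) *$\mu_m$ has at least $m^2/4$ atoms. It has exactly two if $m\le0.3$, and at least three if $m\ge1$.*

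(c) *Let $\Pi_n$ be priors on $\{\|\theta\|\le m\}$ whose Bayes risks tend to $\rho_\infty(m)$, for instance least favorable priors. Then $\mu_\theta\to\mu_m$ weakly in $\Pi_n$ probability. Conversely, if $\|\theta_n\|\le m$ and $\mu_{\theta_n}\to\mu_m$, then $r(\theta_n)\to\rho_\infty(m)$.*

THEOREM 3.2. *For every $m>0$,*

$$1-\frac{\pi^2}{3m^2}\le\rho_\infty(m)\le1-\frac{\pi^2}{3(m+2)^2}. \tag{3.1}$$

*As $m\to\infty$, the image of $\mu_m$ under $t\mapsto t/m$ converges weakly to the uniform distribution on $[-1,1]$.*

The proofs rest on the first variation of $\Psi$. Let

$$\Omega_\mu=\{w:v>0,\ P_\mu(w)>1\},\qquad V_\mu(x)=\frac8\pi\iint_{\Omega_\mu}\frac{v^2}{|w-x|^2}\,du\,dv .$$

The set $\Omega_\mu$ is open and bounded. It is nonempty, since $\Psi(\mu)>0$ by (2.11). Hence $V_\mu>0$. The $x$ derivative of the integrand is at most $|w-x|^{-1}$ in absolute value, so $V_\mu$ is continuously differentiable on the line.

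From $(P_{\mu'}-1)_+\ge(P_{\mu'}-1)1_{\Omega_\mu}$ we get

$$\Psi(\mu')\ge\Psi(\mu)+\int V_\mu\,d(\mu'-\mu). \tag{3.2}$$

The set $\{P_\mu=1\}$ has area zero. By dominated convergence, the integral in (3.2) is therefore the derivative of $\Psi$ at $\mu$ in the direction $\mu'-\mu$. Consequently $\mu$ minimizes $\Psi$ among distributions on $[-m,m]$ if and only if, for some $c$,

$$V_\mu\ge c\ \text{ on }[-m,m],\qquad V_\mu=c\ \text{ on }\operatorname{supp}\mu . \tag{3.3}$$

We also need the contribution of a half disc:

$$\frac8\pi\iint_{v>0,\ |w|<s}\frac{v^2\,du\,dv}{|w-x|^2}=\begin{cases}2s^2-x^2,&|x|\le s,\\ s^4/x^2,&|x|>s.\end{cases} \tag{3.4}$$

This follows from $\frac2\pi\int_0^\pi|te^{i\phi}-x|^{-2}\sin^2\phi\,d\phi=\max(t,|x|)^{-2}$.

NOTES:

1) Every estimate of the form $cX$ has maximum risk at least $m^2/(1+m^2)$. For large $m$, the limiting minimax gain over $X$ is thus about $\pi^2/3$ times the gain from such shrinkage.

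2) Place $\mu$ on a line in $\mathbb R^4$. Then $P_\mu$ is its Newtonian potential, and $\Psi(\mu)$ is $\int_{\mathbb R^4}(P_\mu-1)_+$ divided by the volume of the unit ball. Formula (3.4) is Newton's formula for the potential of a ball.

3) Taking $\mu$ to be the point mass at 0 in (3.2) gives $1-\Psi(\mu')\le\int\ell\,d\mu'$, where $\ell(t)=t^2$ for $|t|\le1$ and $\ell(t)=2-t^{-2}$ otherwise. This $\ell$ is the optimal limiting loss per singular value for square matrices of fixed rank (Gavish and Donoho, 2017). So the fixed rank formula is an upper bound for the limiting risk of every spectrum.

The main step toward finite support is the following.

LEMMA 3.1. *If $\mu$ is carried by $[-m,m]$, satisfies* (3.3), *and has $\pm m$ in its support, then $P_\mu(x)>1$ for all $x\in[-m,m]$.*

PROOF. Write $V=V_\mu$ and $\Omega=\Omega_\mu$, and suppose $P_\mu(x_0)\le1$ for some $x_0\in[-m,m]$. Let $\lambda$ be the measure $(t-x_0)^{-2}\mu(dt)$ plus an atom of mass $1-P_\mu(x_0)$ at $x_0$. This is a probability distribution on $[-m,m]$. The identity

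$$\frac1{w-t}=\frac1{x_0-t}-\frac{w-x_0}{(x_0-t)^2}+\frac{(w-x_0)^2}{(x_0-t)^2(w-t)}$$

shows that, for a real constant $y_0$,

$$H(w)-y_0=(w-x_0)^2G_\lambda(w). \tag{3.5}$$

On the upper half plane take $\arg(w-x_0)\in(0,\pi)$ and $\arg G_\lambda\in(-\pi,0)$, and put

$$A(w)=2\arg(w-x_0)+\arg G_\lambda(w).$$

Each horizontal section of $\Omega$ is a union of disjoint bounded open intervals. Their closures avoid the line $u=x_0$, on which $P_\mu<1$ for $v>0$. At their endpoints $H$ is real, so by (3.5) $A$ is a multiple of $\pi$ there. But $A\in(-\pi,\pi)$ for $u>x_0$, and $A\in(0,2\pi)$ for $u<x_0$. Thus $A$ has the same value at the two ends of each interval, and

$$\iint_\Omega v\,\frac{\partial A}{\partial u}\,du\,dv=0 . \tag{3.6}$$

Let $K_w(t)=v/|w-t|^2$. The bounded harmonic function $\arg G_\lambda$ is the Poisson integral of its boundary values:

$$\arg G_\lambda(w)=-\pi+\int\xi(t)K_w(t)\,dt,\qquad0\le\xi\le1 .$$

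Off the support of $\lambda$, $\xi=1$ where $G_\lambda>0$ and $\xi=0$ where $G_\lambda<0$. In particular $\xi=0$ to the left of $-m$ and $\xi=1$ to the right of $m$. Hence

$$\frac{\partial A}{\partial u}=-2K_w(x_0)+K_w(m)-\int_{-m}^m\xi(t)K_w'(t)\,dt .$$

Insert this in (3.6). Fubini's theorem applies because $v|K_w'(t)|\le|w-t|^{-1}$. Since $V(m)=c$, we get

$$2V(x_0)=c-\int_{-m}^m\xi V' . \tag{3.7}$$

Let $S=\operatorname{supp}\mu\cup\{x_0\}$. By (3.3), $V'=0$ almost everywhere on $S$. On a component $(t_1,t_2)$ of $[-m,m]\setminus S$, the function $G_\lambda$ is real and strictly decreasing. So there $\xi$ is the indicator of $(t_1,t_*)$ for some $t_*\in[t_1,t_2]$, and

$$\int_{t_1}^{t_2}\xi V'=V(t_*)-V(t_1)\ge c-V(t_1).$$

The right side is 0 unless $t_1=x_0$. Summing over components, and using $V(x_0)\ge c$, gives $\int\xi V'\ge c-V(x_0)$. Then (3.7) yields $2V(x_0)\le V(x_0)$, which contradicts $V>0$. □

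PROOF OF THEOREM 3.1. By dominated convergence $\Psi$ is weakly continuous on the compact set of distributions on $[-m,m]$. So a minimizer exists.

Suppose $\mu$ and $\mu'$ are both minimizers. Equality in the convexity inequality forces $(P_\mu-1)(P_{\mu'}-1)\ge0$ almost everywhere, and hence everywhere, in $v>0$. Both potentials are strictly decreasing in $v$, so the sets $\{v>0,P_\mu<1\}$ and $\{v>0,P_{\mu'}<1\}$ coincide. Call this set $O$.

On $O$ the harmonic function $b_\mu-b_{\mu'}=v(P_\mu-P_{\mu'})$ is at most $v$ in absolute value. It vanishes at the boundary points of $O$ with $v>0$, and it tends to 0 at infinity. By the maximum principle it vanishes on $O$, and hence on the whole half plane. Thus $\mu=\mu'$.

(a) Reflection invariance and uniqueness give symmetry. If $m$ were not in the support, a small translate of $\mu_m$ would be a second minimizer. So Lemma 3.1 applies to $\mu=\mu_m$.

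The function $P_\mu$ is lower semicontinuous on the plane, and decreases along the real axis to the right of $m$. Hence $\{x\in\mathbb R:P_\mu(x)>1\}$ is an interval $(-L,L)$ with $L>m$. Each of its points is the center of a half disc contained in $\Omega_\mu$. Near that point the half disc contributes a quadratic to $V_\mu$, by (3.4), and the rest of $\Omega_\mu$ contributes an analytic function. Therefore $V_\mu$ is analytic on $(-L,L)$.

Since $\Omega_\mu\subset\{u<L\}$, we have $V_\mu'(L)<0$. By continuity of $V_\mu'$, the function $V_\mu$ is not constant on $(-L,L)$. So $V_\mu-c$ has finitely many zeros in $[-m,m]$, and the support is finite by (3.3).

(b) Let $\mu_m$ have masses $\alpha_j$ at the points $t_j$, $1\le j\le N$. The intervals $|x-t_j|\le\sqrt{\alpha_j}$ have total length at most $2\sum\sqrt{\alpha_j}$. The integral of $P_\mu$ over the rest of the line is also at most $2\sum\sqrt{\alpha_j}$. Since $P_\mu>1$ on $[-m,m]$,

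$$2m\le4\sum\sqrt{\alpha_j}\le4\sqrt N .$$

Now let $\mu$ put mass $\frac12$ at each of $\pm m$. If $m\ge1$ then $P_\mu(0)\le1$, so $\mu\ne\mu_m$ by Lemma 3.1.

Let $m\le0.3$. With $s=|w|^2+m^2$ we have $P_\mu=s/(s^2-4m^2u^2)$. So $\Omega_\mu$ contains the half disc $|w|^2<1-m^2$ and is contained in the half disc $|w|^2<1+3m^2$. With $y=v^2/|w-x|^2$,

$$\frac{\partial^2y}{\partial x^2}=\frac{y(6-8y)}{|w-x|^2}\le\frac9{8|w-x|^2}.$$

Use (3.4) on the smaller half disc, and integrate this bound over the half annulus between the two. For $|x|\le m$ we get

$$V_\mu''(x)\le-2+\frac92\log\frac{1+3m^2-x^2}{1-m^2-x^2}\le-2+\frac92\log\frac{1.18}{0.82}<0 .$$

Thus $V_\mu$ is even and concave on $[-m,m]$. So (3.3) holds and $\mu=\mu_m$.

(c) By Theorems 2.1 and 2.2, the Bayes risk of $\Pi_n$ is at most

$$\int R(\theta,\delta_n)\,d\Pi_n\le1-\int\Psi(\mu_\theta)\,d\Pi_n+Cn^{-1/3}.$$

Hence the nonnegative variable $\Psi(\mu_\theta)-\Psi(\mu_m)$ tends to 0 in mean. Compactness, continuity of $\Psi$ and uniqueness of $\mu_m$ give the convergence in probability. The converse follows from Theorem 2.2 and continuity. □

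PROOF OF THEOREM 3.2. If $\mu$ is uniform on $[-m,m]$, then $b_\mu\le v_0=\pi/(2m)$. So $(b_\mu-v)_+\le b_\mu(1-v/v_0)_+$, and

$$\Psi(\mu)\le8\int_0^{v_0}v\Big(1-\frac v{v_0}\Big)dv=\frac{\pi^2}{3m^2}.$$

This is the first inequality in (3.1).

Let $f$ be the density of $\nu=\mu_m\boxplus\sigma$, and put $F(s)=(m+2)f((m+2)s)$. By (iii), $F$ is a density on $[-1,1]$. By (2.11),

$$\frac{3(m+2)^2}{4\pi^2}\,\Psi(\mu_m)=\int_{-1}^1F^3=\frac14+\int_{-1}^1\Big(F-\frac12\Big)^2(F+1). \tag{3.8}$$

This gives the second inequality in (3.1). Together with the first, it also shows that $F\to\frac12$ in $L^2$ as $m\to\infty$.

Finally, (i) and (ii) give $G_\nu(z)=G_{\mu_m}(z-G_\nu(z))$ with $|G_\nu|\le1$. Hence

$$|mG_\nu(mz)-mG_{\mu_m}(mz)|\le m^{-1}(\operatorname{Im}z)^{-2}\to0 .$$

So the rescaled versions of $\mu_m$ and $\nu$ have the same weak limit, which is uniform on $[-1,1]$. □

Several questions remain open.

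(1) We have not treated rectangular matrices. Fact (i) then takes a different form, and we do not know an analogue of (1.1).

(2) We do not claim that the exponents in (2.1) and (2.2) are best possible. Smaller remainders would be needed to obtain sharp constants for very small parameter sets, such as matrices of fixed rank.

(3) The exact growth of the number of atoms of $\mu_m$ is not determined here, nor is the largest $m$ for which there are only two.

## REFERENCES

BARLETTA, L. and DYTSO, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726. (For the scalar counterpart of question (3).)

BIANE, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46** 705–718.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

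BUN, J., ALLEZ, R., BOUCHAUD, J.-P. and POTTERS, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inform. Theory* **62** 7475–7490.

CANDÈS, E. J., SING-LONG, C. A. and TRZASKO, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* **61** 4643–4657.

DONOHO, D. L. and GAVISH, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* **42** 2413–2440.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303.

GAVISH, M. and DONOHO, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* **63** 2137–2152.

MAILLARD, A., KRZAKALA, F., MÉZARD, M. and ZDEBOROVÁ, L. (2022). Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.* 083301.

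PASTUR, L. A. (1972). On the spectrum of random matrices. *Theoret. Math. Phys.* **10** 67–74.

PASTUR, L. and SHCHERBINA, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* Amer. Math. Soc., Providence.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

POURKAMALI, F., BARBIER, J. and MACRIS, N. (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TROIANI, E., ERBA, V., KRZAKALA, F., MAILLARD, A. and ZDEBOROVÁ, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.

VOICULESCU, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* **155** 71–92.
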